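\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{The Selling Boundary of a Stock under\\ Capital Gains Taxes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of K\"uhn, Surya, and Ulbricht on the sale
of a Black--Scholes stock by a risk neutral investor with a finite horizon and
a linear capital gains tax. If the drift of the stock exceeds the after-tax
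interest rate, the stopping region lies below a continuous, nondecreasing
boundary with an explicit limit at maturity. If, in addition, the tax rate and
the interest rate are positive, the boundary is positive and smooth fit holds.
We write the boundary as an infimum of ratios of expectations. By Brownian
scaling and a one-line estimate, it is Lipschitz in the square root of the time
to maturity, and smooth fit follows by testing a single stopping rule. The
proof uses no optimal stopping time, no strong Markov property, and no partial
differential equation.
\end{abstract}

\section{Introduction}

A tax on capital gains usually falls due only when the asset is sold. By
holding on to a stock, an investor thus keeps earning a return on money that
she owes to the government. This timing option, studied by
Constantinides~\cite{constantinides}, can make it worthwhile to keep a stock
whose expected return is below the interest rate. K\"uhn, Surya, and
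Ulbricht~\cite{ksu} isolate the effect in a stopping problem with a finite
horizon. Their main theorem describes the stopping region by a time-dependent
boundary and establishes its monotonicity, positivity, continuity, and terminal
value, together with smooth fit.

The proof in \cite{ksu} follows the free-boundary approach of Peskir and
Shiryaev~\cite{peskir}. It starts from the continuity of the value function and
the optimality of a hitting time. Positivity of the boundary is shown by
contradiction. Two lemmas on the stability of hitting times then yield smooth
fit and bounds on the derivatives of the value function. Finally, these are
inserted into the parabolic equation in the continuation region to exclude
jumps of the boundary.

General results can replace some of these steps. De Angelis~\cite{deangelis}
excludes jumps without smooth fit by integrating the parabolic equation against
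a test function. De Angelis and Stabile~\cite{stabile} obtain Lipschitz
boundaries from a representation of the gradient of the value function in terms
of the optimal stopping time. De Angelis and
Lamberton~\cite[Subsection~2.1]{dl} pass from a continuous to a locally
Lipschitz boundary when the value function is continuously differentiable. The
latter property is derived from the behavior of hitting times by De Angelis and
Peskir~\cite{dp}. Each of these arguments builds on the general theory of
optimal stopping and reaches the boundary through the value function.

In this paper, we work with a formula for the boundary itself and need only
It\^o's formula, Brownian scaling, and the independence of increments. The
formula is a finite-horizon version of the index of Gittins~\cite{gittins}; for
its role in optimal stopping, see Bank and El Karoui~\cite{bek} and Bank and
F\"ollmer~\cite{bf}. The work closest to our approach is
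Bayraktar~\cite{bayraktar}, who uses this index for a delivery problem with an
affine payoff. For geometric Brownian motion, he identifies the coefficient in
the square-root behavior of the boundary at expiry, known for American options
from Lamberton and Villeneuve~\cite{lv}, as the value of a Brownian ratio
problem. Rescaling stopping times to the unit interval is also a classical way
to study value functions, see Jaillet, Lamberton, and Lapeyre~\cite{jll}. Thus,
we claim neither the formula nor the rescaling as new.

Our contribution consists of two short steps. First, an elementary exponential
bound (Lemma~\ref{lem:exp}) shows that the rescaled ratios are Lipschitz,
uniformly in the stopping time. This gives positivity, continuity, and the
terminal value of the boundary at once. Second, we deduce smooth fit from the
Lipschitz bound. Such a deduction is usually made with hitting times, see, e.g.,
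Ano~\cite[Subsection~5.7]{ano}. Instead, we make rigorous the familiar argument
that, at a kink, waiting for a time $s$ would gain an amount of order $\sqrt s$
at a cost of order $s$ (cf.\ Dixit~\cite{dixit}).

Section~\ref{sec:problem} states the problem and the theorem.
Section~\ref{sec:method} derives the formula for the boundary, and
Section~\ref{sec:proofs} contains the proofs. No result of the papers cited
above is used.

\section{The Stopping Problem and the Main Result}\label{sec:problem}

Let $(B_s)_{s\ge0}$ be a standard Brownian motion with its augmented natural
filtration $(\cF_s)_{s\ge0}$, and write $\R_+=[0,\infty)$. The parameters are
the horizon $T>0$, the drift $\mu\in\R$, the volatility $\sigma>0$, the
interest rate $r\ge0$, the tax rate $\alpha\in[0,1)$, and the purchasing price
$P_0>0$. Put
\[
\rho:=(1-\alpha)r,\qquad \nu:=\mu-\sigma^2/2 .
\]
Started in $x\in\R_+$ at time $t$, the stock price is
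$X^{t,x}_{t+s}=x\exp(\sigma(B_{t+s}-B_t)+\nu s)$. A sale at time $t$ and price
$x$ triggers the tax $\alpha(x-P_0)$, and the rest earns the after-tax rate
$\rho$ until $T$. The resulting terminal wealth and the value function are
\begin{align*}
G(t,x)&:=\big[(1-\alpha)x+\alpha P_0\big]e^{\rho(T-t)},\\
V(t,x)&:=\sup_{\tau}\E\big[G(t+\tau,X^{t,x}_{t+\tau})\big],
\end{align*}
where $\tau$ runs through the $(\cF_{t+s})_{s\ge0}$-stopping times with values
in $[0,T-t]$. The stopping region is
\[
\cS:=\{(t,x)\in[0,T)\times\R_+\ |\ V(t,x)=G(t,x)\}.
\]

\begin{theorem}[{\cite[Theorem~2.2]{ksu}}]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] If $\mu\le\rho$, then $\cS=[0,T)\times\R_+$. If $\mu>\rho$, there is
a continuous, nondecreasing function $b:[0,T)\to\R_+$ such that
\[
\cS=\{(t,x)\in[0,T)\times\R_+\ |\ x\le b(t)\}
\]
and
\[
\lim_{t\uparrow T}b(t)=\frac{r\alpha P_0}{\mu-\rho}=:f .
\]
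For every $t\in[0,T)$, one has $b(t)>0$ if and only if $r\alpha>0$.
\item[(b)] If $\mu>\rho$ and $r\alpha>0$, then for every $t\in[0,T)$, the
function $V(t,\cdot)$ is differentiable at $b(t)$, and
\[
\partial_xV(t,b(t))=\partial_xG(t,b(t))=(1-\alpha)e^{\rho(T-t)} .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The model of \cite{ksu} assumes $r>0$, and then $r\alpha>0$ is the condition
$\alpha>0$ stated there. The wording of their theorem also admits $r=0$, but in
that case positivity and smooth fit fail. Indeed, for $r=0<\mu$, one has
$V(t,x)=(1-\alpha)xe^{\mu(T-t)}+\alpha P_0$, so that $b=0$ and
$\partial_xV>\partial_xG$ for $t<T$. This is why we write $r\alpha>0$. The word
``increasing'' in \cite{ksu} means nondecreasing, as their proof shows.
\end{remark}

\begin{remark}
The proof gives more than the theorem states. For $\mu>\rho$, the boundary is a
Lipschitz function of $\sqrt{T-t}$. In particular, it is locally Lipschitz on
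$[0,T)$, and $f-b(t)=O(\sqrt{T-t})$. Under the assumptions of (b), for each
fixed $t<T$, one has $(V-G)(t,b(t)+\eps)=O(\eps^2)$ as $\eps\downarrow0$.
\end{remark}

\section{Method of solution}\label{sec:method}

Let $\cT_h$ be the set of $(\cF_s)$-stopping times with values in $[0,h]$, and
put $Z_s:=e^{\sigma B_s+\nu s}$. A stopping time is almost surely a functional
of the path of $B$, so the same rule can be applied to any other Brownian
motion. Conversely, once the path up to time $t$ is fixed, an
$(\cF_{t+s})$-stopping time is such a rule applied to the independent Brownian
motion $B_{t+\cdot}-B_t$. By Fubini's theorem,
\[
V(t,x)=\sup_{\tau\in\cT_{T-t}}\E\big[G(t+\tau,xZ_\tau)\big].
\]

For $a,c\in\R$ and a bounded stopping time $\tau$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\E\big[e^{aB_\tau+c\tau}\big]
=1+\Big(c+\frac{a^2}2\Big)\,\E\int_0^\tau e^{aB_s+cs}\,ds ,
\end{equation}
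since the stochastic integral is a square integrable martingale on bounded
intervals. Define
\[
A(\tau):=\E\int_0^\tau e^{-\rho s}Z_s\,ds,\qquad
D(\tau):=\E\int_0^\tau e^{-\rho s}\,ds .
\]
By \eqref{eq:ito}, one has $\E[e^{-\rho\tau}Z_\tau]=1+(\mu-\rho)A(\tau)$ and
$\E[e^{-\rho\tau}]=1-\rho D(\tau)$. As in \cite{ksu}, this turns the terminal
payoff into a running one:
\begin{equation}\label{eq:running}
(V-G)(t,x)=(1-\alpha)e^{\rho(T-t)}\sup_{\tau\in\cT_{T-t}}
\big[(\mu-\rho)xA(\tau)-r\alpha P_0D(\tau)\big].
\end{equation}

For the rest of this section, let $\mu>\rho$. Then $(V-G)(t,x)$ equals
$U(T-t,x)$ times a positive factor that does not depend on $x$, where
\[
U(h,x):=\sup_{\tau\in\cT_h}\big[xA(\tau)-fD(\tau)\big]\ge0,
\qquad h>0,\ x\in\R_+ .
\]
We introduce the index
\[
\gamma(h):=\sup_{\tau\in\cT_h,\ \E\tau>0}\frac{A(\tau)}{D(\tau)}
\quad\text{for }h>0,\qquad \gamma(0):=1 .
\]

\begin{prop}\label{prop:index}
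The function $\lambda\mapsto\gamma(\lambda^2)$ is finite and Lipschitz on
$[0,L]$ for every $L>0$. Moreover, $\gamma$ is nondecreasing and $\gamma\ge1$.
\end{prop}

The proof is given in Subsection~\ref{sec:index}. Put
\[
\beta(h):=f/\gamma(h).
\]
One has $U(h,x)=0$ if and only if $xA(\tau)\le fD(\tau)$ for all
$\tau\in\cT_h$. As both sides vanish when $\E\tau=0$, this means that
\begin{equation}\label{eq:threshold}
U(h,x)=0\quad\Longleftrightarrow\quad x\le\beta(h).
\end{equation}
In particular, $xA(\tau)-fD(\tau)\le(x-\beta(h))A(\tau)$ for $\tau\in\cT_h$,
and hence
\begin{equation}\label{eq:linear}
U(h,x)\le\big(x-\beta(h)\big)A(h)\qquad\text{for }x\ge\beta(h).
\end{equation}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:index}}\label{sec:index}

We need a bound that is proportional to $\E\theta$, however small the stopping
time $\theta$ is.

\begin{lemma}\label{lem:exp}
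Let $a\in\R$ and $k:=1+a^2/2$. Then, for all $\theta\in\cT_1$,
\[
\E\int_0^\theta e^{aB_u}\,du\le ke^k\,\E\theta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ito} with $c=-k$, the inequality $1-e^y\le-y$, and $\E B_\theta=0$,
\[
\E\int_0^\theta e^{aB_u-ku}\,du=\E\big[1-e^{aB_\theta-k\theta}\big]
\le\E[k\theta-aB_\theta]=k\,\E\theta .
\]
It remains to note that $e^{-ku}\ge e^{-k}$ for $u\le1$.
\end{proof}

\noindent\emph{Step 1 (scaling):} For $\lambda\ge0$ and $\theta\in\cT_1$ with
$\E\theta>0$, put
\[
N_\theta(\lambda):=\frac1{\E\theta}\,\E\int_0^\theta
e^{\lambda\sigma B_u+\lambda^2(\nu-\rho)u}\,du,\qquad
M_\theta(\lambda):=\frac1{\E\theta}\,\E\int_0^\theta e^{-\lambda^2\rho u}\,du .
\]
If $\lambda>0$, then $W_u:=B_{\lambda^2u}/\lambda$ is a Brownian motion, and
$\tau\mapsto\tau/\lambda^2$ maps $\cT_{\lambda^2}$ onto the stopping times of
$W$ with values in $[0,1]$. Substituting $s=\lambda^2u$ in $A$ and $D$, we get
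\begin{equation}\label{eq:scaled}
\gamma(\lambda^2)=\sup_{\theta\in\cT_1,\ \E\theta>0}
\frac{N_\theta(\lambda)}{M_\theta(\lambda)} .
\end{equation}
This also holds for $\lambda=0$, where every quotient equals $1$.

\medskip
\noindent\emph{Step 2 (uniform Lipschitz bound):} Let $a:=(L+1)\sigma$. For
$\lambda\in[0,L]$ and $u\in[0,1]$, the two integrands above and their
$\lambda$-derivatives are bounded in absolute value by
$K(e^{aB_u}+e^{-aB_u})$, where $K$ depends only on $L,\sigma,\nu,\rho$. Apply
Lemma~\ref{lem:exp} to $a$ and $-a$. With the mean value theorem, it follows
that on $[0,L]$, the functions $N_\theta$ and $M_\theta$ are bounded by
$2Kke^k$ and Lipschitz with the same constant. In addition,
$M_\theta\ge e^{-\rho L^2}$. Thus, the quotients in \eqref{eq:scaled} are
bounded and Lipschitz on $[0,L]$ with constants independent of $\theta$, and
their supremum inherits both properties.

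Finally, $\gamma$ is nondecreasing on $(0,\infty)$ because $\cT_h$ grows with
$h$. Since it is continuous at $0$, one has $\gamma\ge\gamma(0)=1$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{The boundary}

\noindent\emph{Case 1: $\mu\le\rho$.} The bracket in \eqref{eq:running} is
nonpositive and vanishes for $\tau=0$. So $V=G$.

\medskip
\noindent\emph{Case 2: $\mu>\rho$.} By \eqref{eq:threshold}, the stopping
region has the asserted form with
\[
b(t):=\beta(T-t)=\frac{f}{\gamma(T-t)} .
\]
By Proposition~\ref{prop:index}, $b$ is nondecreasing and Lipschitz in
$\sqrt{T-t}$, and it tends to $f/\gamma(0)=f$ as $t\uparrow T$. Since $\gamma$
is finite, $b(t)>0$ holds if and only if $f>0$, that is, $r\alpha>0$. This
proves~(a).

\subsubsection{Smooth fit}

Let $\mu>\rho$ and $r\alpha>0$. Fix $t\in[0,T)$, and put $h:=T-t$ and
$x:=\beta(h)>0$. As $U(h,\cdot)$ is nonnegative and vanishes on $[0,x]$, it is
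enough to show that $U(h,x+\eps)=O(\eps^2)$. Let $\eps\in(0,1]$ and $s:=\eps^2$.
We estimate $U(h+s,x)$ from both sides.

\medskip
\noindent\emph{Step 1 (upper bound):} By Proposition~\ref{prop:index} and
$h>0$, the function $\beta$ is nonincreasing and Lipschitz on $[h,h+1]$. So
\eqref{eq:linear} yields
\begin{equation}\label{eq:upper}
U(h+s,x)\le\big(\beta(h)-\beta(h+s)\big)A(h+1)\le Cs,
\end{equation}
with a constant $C$ that does not depend on $\eps$.

\medskip
\noindent\emph{Step 2 (lower bound):} Consider the event
$H:=\{xZ_s\ge x+\eps\}\in\cF_s$. Since $B_s$ has the law of $\eps B_1$ and
$\log(1+\eps/x)\le\eps/x$, one has
\[
\P(H)\ge\P\big(\sigma B_1\ge 1/x+|\nu|\big)=:p>0 .
\]
Take any $\tau\in\cT_h$, and let $\tilde\tau$ and $\tilde Z$ be obtained from
$B_{s+\cdot}-B_s$ in the same way as $\tau$ and $Z$ are from $B$. The investor
waits until $s$. If $H$ has occurred, she goes on with the rule $\tau$, and
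otherwise she sells. This is the stopping time
\[
\tau':=s+1_H\,\tilde\tau\in\cT_{h+s}.
\]
On $H$, one has $xZ_{s+u}=xZ_s\tilde Z_u\ge(x+\eps)\tilde Z_u$. Consequently,
\[
\int_0^{\tau'}e^{-\rho u}(xZ_u-f)\,du\ge-fs+1_H\,e^{-\rho s}
\int_0^{\tilde\tau}e^{-\rho u}\big((x+\eps)\tilde Z_u-f\big)\,du .
\]
The last integral is independent of $H$ and has expectation
$(x+\eps)A(\tau)-fD(\tau)$. Taking expectations and then the supremum over
$\tau$, we obtain
\begin{equation}\label{eq:lower}
U(h+s,x)\ge-fs+e^{-\rho s}\,\P(H)\,U(h,x+\eps).
\end{equation}

Together, \eqref{eq:upper} and \eqref{eq:lower} give
\[
0\le U(h,x+\eps)\le\frac{e^{\rho}(C+f)}{p}\,\eps^2
\qquad\text{for all }\eps\in(0,1].
\]
Hence, $(V-G)(t,\cdot)$ is differentiable at $x=b(t)$ with derivative zero.
This proves~(b).\qed

\begin{thebibliography}{99}

\bibitem{ano} Ano, K. (2026). Multiple stopping and exercise boundaries for
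American put options. arXiv:2610.30637.

\bibitem{bek} Bank, P. and El Karoui, N. (2004). A stochastic representation
theorem with applications to optimization and obstacle problems.
\textit{Annals of Probability}, 32(1B), 1030--1067.

\bibitem{bf} Bank, P. and F\"ollmer, H. (2003). American options, multi-armed
bandits, and optimal consumption plans: a unifying view. In
\textit{Paris-Princeton Lectures on Mathematical Finance 2002}, Lecture Notes
in Mathematics 1814, 1--42. Springer.

\bibitem{bayraktar} Bayraktar, E. (2026). The end-of-month option in futures
contracts and the Gittins index of holding the underlying. arXiv:2610.21196.

\bibitem{constantinides} Constantinides, G.~M. (1983). Capital market
equilibrium with personal tax. \textit{Econometrica}, 51(3), 611--636.

\bibitem{deangelis} De Angelis, T. (2015). A note on the continuity of
free-boundaries in finite-horizon optimal stopping problems for
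one-dimensional diffusions. \textit{SIAM Journal on Control and Optimization},
53(1), 167--184.

\bibitem{dl} De Angelis, T. and Lamberton, D. (2024). A probabilistic approach
to continuous differentiability of optimal stopping boundaries.
arXiv:2405.16636, version dated July 2026.

\bibitem{dp} De Angelis, T. and Peskir, G. (2018). Global $C^1$ regularity of
the value function in optimal stopping problems. arXiv:1812.04564.

\bibitem{stabile} De Angelis, T. and Stabile, G. (2017). On Lipschitz
continuous optimal stopping boundaries. arXiv:1701.07491.

\bibitem{dixit} Dixit, A. (1993). \textit{The Art of Smooth Pasting}. Harwood
Academic Publishers.

\bibitem{gittins} Gittins, J.~C. (1979). Bandit processes and dynamic
allocation indices. \textit{Journal of the Royal Statistical Society, Series
B}, 41(2), 148--177.

\bibitem{jll} Jaillet, P., Lamberton, D., and Lapeyre, B. (1990). Variational
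inequalities and the pricing of American options. \textit{Acta Applicandae
Mathematicae}, 21, 263--289.

\bibitem{ksu} K\"uhn, C., Surya, B.~A., and Ulbricht, B. (2015). Optimal
selling time of a stock under capital gains taxes. arXiv:1501.00026.

\bibitem{lv} Lamberton, D. and Villeneuve, S. (2003). Critical price near
maturity for an American option on a dividend-paying stock. \textit{Annals of
Applied Probability}, 13(2), 800--815.

\bibitem{peskir} Peskir, G. and Shiryaev, A.~N. (2006). \textit{Optimal
Stopping and Free-Boundary Problems}. Birkh\"auser.

\end{thebibliography}
\end{document}
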